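# When Terminological Cycles Can Simulate Inclusion Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

Under descriptive semantics, cyclic concept definitions simulate general inclusions in $\mathcal{ALC}$, but not in $\mathcal{FL}_0$ unless PSPACE = EXPTIME. Buchheit, Donini and Schaerf (1993) left open what happens in between. We study this question for the extensions of $\mathcal{FL}_0$ by constructors definable in $\mathcal{ALCNR}$. First, we give two semantic conditions, each of which guarantees a polynomial simulation. Second, we prove a dichotomy for languages whose constructors all inspect only direct successors, or are all positive. Reasoning with cyclic definitions is EXPTIME-complete if one of the conditions holds, and PSPACE-complete otherwise. This covers every combination of the usual constructors of $\mathcal{ALCNR}$. Third, assuming PSPACE ≠ EXPTIME, we show that unrestricted constructors admit no such classification. Some finitely generated language between $\mathcal{FL}_0$ and $\mathcal{ALC}$ has instance checking of intermediate complexity, and the existence of a simulation is undecidable.

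## 1. Introduction

A terminological system can offer its user two kinds of schema. One consists of definitions, at most one for each concept name, which may refer to each other cyclically. The other consists of inclusions between arbitrary concepts. A designer needs to know when the restriction to definitions makes reasoning easier.

Buchheit, Donini and Schaerf (1993) proved that it does not in $\mathcal{ALCNR}$ or $\mathcal{ALC}$: they reduced inclusions to a single cyclic statement, using disjunction and complement. They also observed that in $\mathcal{FL}_0$, which has only conjunction and universal quantification, inclusions lead to EXPTIME-hardness while definitions stay in PSPACE. They asked about the languages between $\mathcal{FL}_0$ and $\mathcal{ALC}$.

Later work settled particular languages and particular forms of schema (Calvanese, 1996; Küsters, 1998; Kazakov & de Nivelle, 2003; Haase & Lutz, 2008). There are, however, infinitely many intermediate languages, since any concept with argument places can serve as a constructor.

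We consider all extensions of $\mathcal{FL}_0$ by $\mathcal{ALCNR}$-definable constructors. Simulation means a polynomial reduction between the two instance checking problems. Two conditions turn out to matter:

**(I)** Some constructor does not distribute over conjunction.

**(II)** The language has an unsatisfiable concept, and some concept forces the existence of one of several role paths without forcing any particular one.

Our results are the following.

1. Each condition implies that definitions simulate inclusions, whatever the constructors are.
2. Suppose that all constructors are *one-step*, or that all are *positive* (Section 2.1). If both conditions fail, reasoning with definitions is PSPACE-complete, even with an ABox. For finitely many one-step $\mathcal{ALC}$-constructors without concept parameters, we turn this dichotomy into a decidable test.
3. If PSPACE ≠ EXPTIME, the dichotomy fails for arbitrary finite sets of $\mathcal{ALC}$-constructors, and no algorithm recognizes those for which definitions simulate inclusions.

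The complexity assumption is unavoidable: if PSPACE = EXPTIME, a simulation exists in every one of our languages.

Section 2 fixes the framework. Section 3 proves the first two results, and Section 4 proves the third. Section 5 compares them with earlier work, and Section 6 discusses consequences and remaining questions.

## 2. Preliminaries

### 2.1 Concept Languages

Concepts of $\mathcal{ALCNR}$ are built from concept names with $\top,\bot,\sqcap,\sqcup,\neg$, $\forall R.C$, $\exists R.C$, $(\geq n\,R)$ and $(\leq n\,R)$, where $R$ is a conjunction of role names. The semantics is the usual one, and numbers are written in binary. $\mathcal{ALC}$ omits number restrictions and role conjunction. The *depth* of a concept is its nesting depth of quantifiers and number restrictions. We abbreviate $\neg C\sqcup D$ by $C\to D$.

A *chain* is a possibly empty word $w=P_1\cdots P_n$ of role names. We write $\forall w.C$ for $\forall P_1.\cdots\forall P_n.C$, and $\exists w$ for $\exists P_1.\cdots\exists P_n.\top$.

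A *constructor* is an $\mathcal{ALCNR}$-concept $f(X_1,\dots,X_k)$ with $k\geq0$ distinguished concept names, its *arguments*. Its other concept names and its role names are *parameters*. An *instance* of $f$ replaces the parameters by names of the same kind, not necessarily distinct.

For a set $F$ of constructors, the language $\mathcal L=\mathcal{FL}_0(F)$ is generated from concept names and $\top$ by $\sqcap$, by $\forall P$ for every role name $P$, and by applying instances of members of $F$. An application is written as the instance followed by its list of arguments. The set $F$ may be infinite, and algorithms need only be correct on inputs from $\mathcal L$.

A constructor is

- *one-step* if it has depth at most one and no concept parameter occurs under a quantifier;
- *positive* if it contains no $\neg$, no $\bot$ and no at-most restriction;
- *conjunctive* if $f(\bar X\sqcap\bar Y)\equiv f(\bar X)\sqcap f(\bar Y)$, with conjunction of tuples taken componentwise.

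Conjunctive constructors are monotone, and constructors without arguments are conjunctive.

We call $\mathcal L$ *chain-convex* if, for every $\mathcal L$-concept $C$ and all chains $w_1,\dots,w_m$ with $m\geq1$, whenever $C$ is subsumed by $\exists w_1\sqcup\dots\sqcup\exists w_m$ it is subsumed by some $\exists w_i$. No TBox is involved here. The two conditions now read:

**(I)** Some member of $F$ is not conjunctive.

**(II)** $\mathcal L$ contains an unsatisfiable concept and is not chain-convex.

**Example 2.1** All the usual constructors of $\mathcal{ALCNR}$ are one-step. Full complement $\neg X$ is not conjunctive, whereas primitive negation $\neg B$, with $B$ a parameter, is. The constructor $\exists P.X$ is not conjunctive, but $\exists P.X\sqcap\forall P.X$ is. The set $\{\bot,\ \exists P\sqcup\exists Q\}$ satisfies (II) and not (I). □

### 2.2 Knowledge Bases

A knowledge base $\Sigma=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox and an ABox, interpreted under the Unique Name Assumption. A *general* TBox is a finite set of inclusions $C\sqsubseteq D$. A *terminology* is a finite set of definitions $A\doteq D$ and specifications $A\sqsubseteq D$, with at most one statement for each concept name $A$. Names used as concept parameters have no statement. Cycles are allowed, and every interpretation satisfying the statements is a model (descriptive semantics).

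Let $\mathrm{Inc}(\mathcal L)$ and $\mathrm{Def}(\mathcal L)$ be the problems of deciding $\Sigma\models C(o)$ in $\mathcal L$ with general TBoxes and with terminologies, respectively. Subsumption and unsatisfiability are special cases. *Definitions simulate inclusions in* $\mathcal L$ if $\mathrm{Inc}(\mathcal L)$ reduces to $\mathrm{Def}(\mathcal L)$ by a polynomial-time many-one reduction.

We use the following known results.

1. Every satisfiable $\mathcal{ALCNR}$-knowledge base has a finite model (Buchheit et al., 1993).
2. Satisfiability of $\mathcal{ALCNR}$-knowledge bases is in EXPTIME (Tobies, 2001, for the larger language $\mathcal{ALCQI}b$). Concept satisfiability w.r.t. general $\mathcal{ALC}$-TBoxes is EXPTIME-hard (Schild, 1991).
3. Subsumption in $\mathcal{FL}_0$ is EXPTIME-hard w.r.t. general TBoxes (Baader, Brandt, & Lutz, 2005; Hofmann, 2005), and PSPACE-hard w.r.t. terminologies (Kazakov & de Nivelle, 2003).

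Giving fresh names to the arguments of constructors translates $\mathcal L$ into $\mathcal{ALCNR}$ in polynomial time. Hence $\mathrm{Inc}(\mathcal L)$ is always EXPTIME-complete, and $\mathrm{Def}(\mathcal L)$ is PSPACE-hard and in EXPTIME. So definitions simulate inclusions exactly when $\mathrm{Def}(\mathcal L)$ is EXPTIME-hard.

Unravelling a finite model gives a *forest model*. Its individuals are connected arbitrarily, and its other, *anonymous*, elements form finitely branching trees hanging from the individuals. An edge may carry several role names. Likewise, satisfiable concepts have finitely branching tree models.

## 3. Dichotomy Result

Subsection 3.1 shows that (I) and (II) each yield a simulation. Subsections 3.2 and 3.3 give the PSPACE procedures, and Subsection 3.4 makes the conditions explicit.

### 3.1 Two ways of simulating inclusions

A *game* is a nondeterministic finite automaton over $\{1,2\}$, with states $Q$, initial state $q_0$ and transition function $\delta$. We assume that accepting states loop on both letters. Two players, Builder and Spoiler, alternately append letters to a word, Builder first. Builder wins if no prefix is ever accepted. The following lemma is standard (cf. Reif, 1984).

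**Lemma 3.1 (Games)** *Deciding whether Builder wins is EXPTIME-complete. If Spoiler wins, he can force acceptance within $2^{|Q|+1}$ letters.*

*Proof.* The subset construction gives a safety game with $2^{|Q|+1}$ positions. This proves both upper bounds.

For hardness, take an $\mathcal{ALC}$-concept $C$ and a TBox $\{\top\sqsubseteq C'\}$, in negation normal form, with subconcepts $C_1,\dots,C_n$. Divide a play into rounds of $4n$ letters. In the first half of a round, Builder's letters spell a set of subconcepts. In the second half, Spoiler's first letter 1, if there is one, selects a subconcept. The automaton accepts when it finds one of these errors:

- the first set omits $C$, or some set omits $C'$;
- a set contains $\bot$, complementary literals, a conjunction without both conjuncts, or a disjunction without any disjunct;
- Spoiler selected a member $\exists P.D$ of the current set, and the next set omits $D$ or omits some $D'$ with $\forall P.D'$ in the current set.

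Polynomially many states suffice to guess and verify an error. Given a model, Builder wins by walking through it and writing down the subconcepts true at the current element. Conversely, the sets written under a winning strategy, linked by Spoiler's selections, form a model in which each set satisfies its members. □

**Proposition 3.2** *If (I) holds, subsumption w.r.t. $\mathcal L$-terminologies is EXPTIME-hard.*

*Proof.* Let $f(X_1,\dots,X_k)$ be non-conjunctive, with role names $\mathcal P$. Take a fresh concept name $N$ and fresh role names $R_j$ and $S_{j,i}$, for $j\in\{1,2\}$ and $i\leq k$. Put $\bar Y_j=(\forall S_{j,1}.N,\dots,\forall S_{j,k}.N)$. One of the following cases applies.

- If $f(\bar X)\sqcap f(\bar Y)\sqcap\neg f(\bar X\sqcap\bar Y)$ is satisfiable, let $H=f(\bar Y_1\sqcap\bar Y_2)$ and $G_j=f(\bar Y_{3-j})$.
- Otherwise $f(\bar X\sqcap\bar Y)\sqcap\neg f(\bar X)$ is satisfiable. Let $H=f(\bar X)$ and $G_j=f(\bar X\sqcap\bar Y_j)$.

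In both cases we have two properties.

(a) From any element of $G_j\sqcap\neg H$, some $\mathcal P$-path followed by an $S_{j,i}$-edge leads outside $N$. Otherwise all of $\bar Y_j$ would be true at all $\mathcal P$-reachable elements, and $G_j$ and $H$ would agree.

(b) There are an interpretation $\mathcal J$ of the names in $f$, an element $e$, and sets $U_{j,i}$, such that $e$ satisfies $G_1\sqcap G_2\sqcap\neg H$ when each $\forall S_{j,i}.N$ has extension $U_{j,i}$. In the second case take $U_{1,i}=U_{2,i}$.

Given a game, form the terminology

$$
\begin{aligned}
N&\doteq\forall R_1.H\sqcap\forall R_2.H,\\
K&\sqsubseteq\mathop{\sqcap}_{j}\forall R_j.(G_1\sqcap G_2)\ \sqcap\mathop{\sqcap}_{\text{all roles }P}\forall P.K,\\
A_q&\sqsubseteq\mathop{\sqcap}_{P\in\mathcal P}\forall P.A_q\ \sqcap\mathop{\sqcap}_{j,\ p\in\delta(q,j)}\Big(\forall R_j.A_p\sqcap\mathop{\sqcap}_i\forall S_{j,i}.A_p\Big),
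\end{aligned}
$$

with the additional conjunct $N$ in the specification of $A_q$ when $q$ is accepting. We claim that Builder wins iff $K\sqcap A_{q_0}$ is not subsumed by $N$.

"⇐" In a countermodel, Builder maintains an element of $K\sqcap\neg N$ that satisfies $A_q$ for every state $q$ reachable on the current word. Some $R_j$-successor lies outside $H$, and Builder plays $j$. That successor satisfies $G_1\sqcap G_2$, so (a) supplies the next element whatever Spoiler answers. These elements lie outside $N$, so no accepting state is reached.

"⇒" Fix a winning strategy. For each even-length play $u$ consistent with it, take an element $d_u$ and a copy $\mathcal J_u$ of $\mathcal J$. If the strategy answers $u$ by $j$, draw an $R_j$-edge from $d_u$ to the copy of $e$. From every element of $\mathcal J_u$ outside $U_{j',i}$, draw an $S_{j',i}$-edge to $d_{ujj'}$.

Let $K$ hold everywhere, and let $N$ fail exactly at the elements $d_u$. Let $A_q$ hold at $d_u$ if $q\in\delta(q_0,u)$, and throughout $\mathcal J_u$ if $q\in\delta(q_0,uj)$. By (b), each copy of $e$ satisfies $G_1\sqcap G_2\sqcap\neg H$. Only the elements $d_u$ have $R_j$-successors, so the definition of $N$ holds. The specifications hold by construction. □

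**Proposition 3.3** *If (II) holds, subsumption w.r.t. $\mathcal L$-terminologies is EXPTIME-hard, even for terminologies consisting of specifications.*

*Proof.* Write $\bot$ for an unsatisfiable $\mathcal L$-concept. Take a counterexample $C,w_1,\dots,w_m$ to chain-convexity from which no chain can be deleted. Then $m\geq2$ and the chains are nonempty. The concept $C_0=C\sqcap\mathop{\sqcap}_{i\geq3}\forall w_i.\bot$ is subsumed by $\exists w_1\sqcup\exists w_2$. For $j=1,2$ it has a tree model $\mathcal J_j$ with no $w_{3-j}$-path from the root.

Let $C_1,C_2$ be copies of $C_0\sqcap\forall w_2.\bot$ in fresh, disjoint vocabularies, and let $v_j$ be the copy of $w_1$ in $C_j$. Thus $C_j$ is satisfiable and subsumed by $\exists v_j$. Given a game, take

$$
\begin{aligned}
K&\sqsubseteq C_0\sqcap\mathop{\sqcap}_j\forall w_j.K', &
A_q&\sqsubseteq\mathop{\sqcap}_{j,\ p\in\delta(q,j)}\forall w_j.A'_p,\\
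K'&\sqsubseteq C_1\sqcap C_2\sqcap\mathop{\sqcap}_j\forall v_j.K, &
A'_q&\sqsubseteq\mathop{\sqcap}_{j,\ p\in\delta(q,j)}\forall v_j.A_p,
\end{aligned}
$$

adding the conjunct $\bot$ to the specifications of $A_q$ and $A'_q$ for accepting $q$.

Suppose $K\sqcap A_{q_0}$ is satisfiable. Builder wins by playing a letter $j$ for which a $w_j$-path exists, following that path, and then following a $v_{j'}$-path for Spoiler's answer $j'$.

Conversely, we grow a model from a winning strategy, starting with one element for the empty play. At an element representing a play $u$ where Builder chooses $j$, graft a copy of $\mathcal J_j$ by identifying its root with that element. The ends of its $w_j$-paths represent $uj$. At an element representing a play $u$ where Spoiler moves, graft tree models of both $C_1$ and $C_2$. The ends of the $v_j$-paths represent $uj$. Grafts that share an element have disjoint vocabularies, so they do not affect each other. Interpreting $K,K',A_q,A'_q$ on the representing elements according to their plays gives a model. □

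### 3.2 Certificates and their search

In this subsection and the next, all constructors are conjunctive.

We first normalize the input in polynomial time. Replace $A\sqsubseteq D$ by $A\doteq B\sqcap D$ with $B$ fresh, and give names to all subexpressions. We obtain a set $\mathcal N$ of defined names with definitions $A\doteq D_A$. Each $D_A$ is $\top$, an undefined name, or a single constructor (possibly $\sqcap$ or $\forall P$) applied to names in $\mathcal N$. The concept assertions and the query $A_0(o)$ use names in $\mathcal N$.

Fix the domain, the roles and the undefined names. A *valuation* is a set $V$ of pairs $(d,A)$ with $A\in\mathcal N$. Let $\Phi(V)$ consist of the pairs $(d,A)$ such that $D_A$ holds at $d$ under $V$. The models of $\mathcal T$ are the fixpoints of $\Phi$. By conjunctivity, $\Phi$ preserves binary intersections, and so it is monotone.

Take a primed copy $A'$ of each $A\in\mathcal N$, and let $D'_A$ be $D_A$ with its defined names primed. Put

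$$\Theta=\mathop{\sqcap}_{A\in\mathcal N}\big((A\to D_A)\sqcap(A\to A')\sqcap(D'_A\to A')\big),\qquad \mathcal A'=\mathcal A\cup\{\neg A_0'(o)\}.$$

A *spine* of a forest model consists of all individuals, together with one path of anonymous elements starting at a child of an individual. The path may be empty, finite or infinite. A *certificate* is a forest model of $\mathcal A'$ with a spine, such that $\Theta$ holds everywhere and all primed names hold at every element off the spine.

**Lemma 3.4 (Certificates)** *$\Sigma\not\models A_0(o)$ iff a certificate exists.*

*Proof.* "⇐" Let $V$ and $V'$ be the unprimed and primed valuations. Then $V\subseteq\Phi(V)$, $V\subseteq V'$ and $\Phi(V')\subseteq V'$. By the Knaster–Tarski theorem, $\Phi$ has a fixpoint between $V$ and $V'$. This fixpoint is a countermodel.

"⇒" Take a forest countermodel with valuation $V$, and consider any $(d,A)\notin V$. The value of $D_A$ at $d$ depends on finitely many pairs, whose elements are reachable from $d$. Let $p_1,\dots,p_m$ be those outside $V$. If $m=0$, then $D_A$ fails at $d$ under every valuation. Otherwise, on the relevant pairs, $V$ is the intersection of the valuations "everything except $p_i$". Hence $D_A$ fails at $d$ under one of them, and we call the corresponding $p_i$ the *next* pair.

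Start from $(o,A_0)$ and pass to next pairs for as long as possible. Let $V'$ be the complement of the set of pairs visited. Then $V\subseteq V'$, and monotonicity gives $\Phi(V')\subseteq V'$. Each element visited is reachable from the previous one, so all of them lie on one spine. □

The *label* of an element is the set of concept names it satisfies. A *star* is a finite tree of depth at most one. Its *leaves* are the children of the root, and it *satisfies* a concept if its root does. A concept of depth one has the same value at an element as on the star formed by copies of that element and its successors.

Let $\Psi$ be a concept of depth at most one and $\mathcal F$ a family of labels. A *skeleton* for $\Psi,\mathcal F$ is a forest model of $\mathcal A'$ with a spine whose elements satisfy $\Psi$, and whose other elements are childless and have labels in $\mathcal F$.

**Lemma 3.5 (Search)** *With an oracle for $\mathcal F$, one can decide in polynomial space whether a skeleton exists, and whether some star with leaf labels in $\mathcal F$ satisfies $\Psi$.*

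*Proof.* The value of $\Psi$ at an element depends on its label and on one counter for each quantifier or number restriction. The counter records the number of relevant successors, and can be capped just above the largest number in $\Psi$. We may therefore guess successors one at a time, each with its label and its set of role names, update the counters, and forget the successor. This handles stars.

For a skeleton, guess the labels of the individuals and the edges among them, and generate their children in the same way. Then follow the anonymous path, keeping only its current label. Accept if the path ends, or if its length exceeds the number of labels. In the latter case a label has recurred, and the segment in between can be repeated forever. Savitch's theorem removes the nondeterminism. □

In the *full tree*, every element satisfies all concept names and has $m$ children, each connected to it by all role names. Here $m\geq1$ is a fixed number exceeding all numbers in the input. For $h\geq 1$, a certificate is *$h$-bounded* if every element at distance $h$ from the spine is the root of a full tree. There may be no such element.

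**Lemma 3.6** *For inputs of size $n$, the existence of an $h$-bounded certificate is decidable in space polynomial in $n+h$.*

*Proof.* Name the subconcepts of $\Theta$ and add their defining equivalences as conjuncts. This gives a concept $\Psi$ of depth at most one. Let $\mathcal F_0$ consist of the resulting label of the full tree if that tree satisfies $\Theta$, and be empty otherwise. This is computable in polynomial time, since all elements of the full tree look alike.

Let $\mathcal F_{i+1}$ consist of the labels that contain all primed names and occur at the root of a star satisfying $\Psi$ with leaf labels in $\mathcal F_i$. An $h$-bounded certificate exists iff there is a skeleton for $\Psi,\mathcal F_{h-1}$. Apply Lemma 3.5 recursively, to depth $h$. □

**Proposition 3.7** *If all constructors are conjunctive and positive, $\mathrm{Def}(\mathcal L)$ is in PSPACE.*

*Proof.* Let $h$ be one more than the depth of $\Theta$. In a certificate, replace every subtree rooted at distance $h$ from the spine by a full tree. This does not change the value of $\Theta$ on the spine. Off the spine, only the conjuncts $A\to D_A$ matter. Positive concepts hold throughout the full tree, and by induction on concepts they remain true wherever they were true before. The result is therefore an $h$-bounded certificate, and Lemmas 3.4 and 3.6 apply. □

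### 3.3 One-step constructors

Now let all constructors be conjunctive and one-step, so that $\Theta$ has depth at most one. Call $s\subseteq\mathcal N$ *consistent* if some model of $\mathcal T$ has an element satisfying all names in $s$. Let $\mathcal F$ consist of the labels that contain all primed names and whose part in $\mathcal N$ is consistent.

A certificate exists iff there is a skeleton for $\Theta,\mathcal F$. Indeed, pruning a certificate gives a skeleton, because its unprimed valuation extends to a fixpoint. Conversely, replace each element off the spine of a skeleton by a suitable tree model of $\mathcal T$, with all primed names true. The replaced element may gain defined names, which is harmless by monotonicity. Its undefined names may change, but one-step constructors at its parent do not see them.

By Lemma 3.5 it remains to decide consistency in polynomial space. From here on, "label" means the part of a label in $\mathcal N$.

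Put $D_t=\mathop{\sqcap}_{A\in t}D_A$. An *expansion* of $s$ is a star that has a root label $t\supseteq s$ and satisfies $D_t$. Let $A^0=\top$, and let $A^{k+1}$ be $D_A$ with each $B\in\mathcal N$ replaced by $B^k$. Then $s^k=\mathop{\sqcap}_{A\in s}A^k$ is an $\mathcal L$-concept.

**Lemma 3.8 (Unfolding)** *The following are equivalent:*

1. *$s$ is consistent;*
2. *every $s^k$ is satisfiable;*
3. *$s$ belongs to a family $\mathcal S$ in which every member has an expansion with all leaf labels in $\mathcal S$.*

*Proof.* The concepts $A^k$ describe the decreasing valuations $V_k$ obtained by iterating $\Phi$ from the full valuation. Every fixpoint is contained in all of them, so 1 implies 2.

For 2 ⇒ 3, let $\mathcal S$ be the family of all sets satisfying 2. There are finitely many subsets of $\mathcal N$, so for some $\kappa$, satisfiability of $t^\kappa$ implies $t\in\mathcal S$. Given $s\in\mathcal S$, take a finite model of $s^{\kappa+|\mathcal N|+1}$, with an instance $d$. For some $j$ with $\kappa\leq j\leq\kappa+|\mathcal N|$, the valuations $V_j$ and $V_{j+1}$ agree at $d$. The star of $d$, labelled by $V_j$, is an expansion of $s$ with leaf labels in $\mathcal S$.

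For 3 ⇒ 1, start from an expansion of $s$ and repeatedly replace leaves by expansions of their labels. By monotonicity, the valuation of the limit tree satisfies $V\subseteq\Phi(V)$. Hence it extends to a fixpoint. □

Let $D$ be an $\mathcal L$-concept equivalent to a one-step concept with arguments in $\mathcal N$, where names in $\mathcal N$ are not used as parameters. Stars are taken over a fixed finite set of role names including those of $D$. We say that $D$ *forces the name* $A$ if every star satisfying $D$ has $A$ at its root. It *forces the set* $u\subseteq\mathcal N$ if every such star has a leaf whose label includes $u$.

**Lemma 3.9 (Least star)** *Let $\mathcal L$ be chain-convex and contain a satisfiable concept $G$ subsumed by some $\exists P$. If $D$ is satisfiable, it is satisfied by a star in which every name of $\mathcal N$ at the root is forced and every leaf label is forced.*

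*Proof.* The idea is to make labels visible as paths. For every nonempty $u=\{A_1,\dots,A_r\}\subseteq\mathcal N$, take copies $G_{u,1},\dots,G_{u,r}$ of $G$. All copies have fresh, pairwise disjoint vocabularies. Let $P_{u,j}$ be the copy of $P$ in $G_{u,j}$. Put $z_u=P_{u,1}\cdots P_{u,r}$, and let $z_\emptyset$ be empty. Let $A^*$ be the conjunction of the concepts

$$\forall P_{u,1}\cdots P_{u,j-1}.G_{u,j}$$

over all $u,j$ such that $A$ is the $j$-th member of $u$. We have two properties.

(a) An element satisfying $A^*$ for all $A\in u$ satisfies $\exists z_u$.

(b) For each $t\subseteq\mathcal N$ there is a tree in the fresh vocabulary whose root satisfies $A^*$ for all $A\in t$, and satisfies $\exists z_u$ only if $u\subseteq t$.

Property (a) is immediate. For (b), treat each $u$ separately. Let $i$ be maximal with $A_1,\dots,A_i\in t$. For $j=1,\dots,i$ in turn, graft a tree model of $G_{u,j}$ at the end of every $P_{u,1}\cdots P_{u,j-1}$-path from the root. If $i<r$, there is no $P_{u,i+1}$-edge. So no $z_u$-path exists, and the conjuncts with $j>i+1$ hold vacuously.

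Let $D^*$ result from $D$ by replacing each $A$ by $A^*$, and suppose the lemma fails. Take an instance of $D^*$ in a finite model, and label its star according to the concepts $A^*$. This star satisfies $D$, so it shows an unforced name at its root or an unforced set at a leaf. By (a), $D^*$ is therefore subsumed by the disjunction of the concepts

$$\exists z_{\{A\}}\quad(A\text{ unforced}),\qquad \exists Qz_u\quad(u\text{ unforced, }Q\text{ a role name of the stars}).$$

By chain-convexity, $D^*$ is subsumed by one disjunct. Choose a star for $D$ witnessing that the corresponding $A$ or $u$ is unforced. At each of its elements, graft the tree that (b) provides for its label. By monotonicity the root satisfies $D^*$, and by (b) it violates the disjunct. This is a contradiction. □

**Proposition 3.10** *If all constructors are one-step and both (I) and (II) fail, $\mathrm{Def}(\mathcal L)$ is in PSPACE.*

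*Proof.* We decide consistency, distinguishing three cases for $\mathcal L$.

If all $\mathcal L$-concepts are satisfiable, every set is consistent by Lemma 3.8. Otherwise $\mathcal L$ is chain-convex.

Suppose next that every satisfiable $\mathcal L$-concept has an instance without successors. Choosing such an instance $d$ in the proof of Lemma 3.8 shows that $s$ is consistent iff it has an expansion without leaves. Lemma 3.5 decides this.

In the remaining case, some satisfiable $G$ is subsumed by the disjunction of $\exists P$ over its role names $P$. By chain-convexity it is subsumed by one of them, so Lemma 3.9 applies. Compute $\hat s$ by starting with $t=s$ and adding the names forced by $D_t$ until nothing changes. Call $s$ *dead* if $D_{\hat s}$ is unsatisfiable. Write $s\Rightarrow u$ if $D_{\hat s}$ forces the set $u$. We claim that $s$ is consistent iff no dead set is reachable from it.

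Suppose an element of a finite model of $\mathcal T$ satisfies $s$. By induction on the computation it satisfies $\hat s$, and hence $D_{\hat s}$. So $s$ is not dead, and every forced set holds at some successor and is consistent.

Conversely, let $\mathcal S$ be the family of sets from which no dead set is reachable. For $s\in\mathcal S$, take the star that Lemma 3.9 gives for $D_{\hat s}$. Its root label is contained in $\hat s$, and by monotonicity we may enlarge it to $\hat s$. The result is an expansion of $s$ whose leaf labels are forced, and hence belong to $\mathcal S$. Lemma 3.8 proves the claim.

Deadness and forcing are decidable in polynomial space by Lemma 3.5. For example, $u$ is forced iff no satisfying star has all its leaf labels among the sets not including $u$. Reachability among subsets of $\mathcal N$ then also takes polynomial space. □

**Theorem 3.11 (Dichotomy)** *Let $\mathcal L=\mathcal{FL}_0(F)$.*

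1. *If (I) or (II) holds, $\mathrm{Def}(\mathcal L)$ is EXPTIME-complete and definitions simulate inclusions.*
2. *Suppose that all members of $F$ are one-step, or that all are positive. If (I) and (II) both fail, $\mathrm{Def}(\mathcal L)$ is PSPACE-complete, and definitions do not simulate inclusions unless PSPACE = EXPTIME.*

*The same complexity bounds hold for subsumption.*

*Proof.* Combine Propositions 3.2, 3.3, 3.7 and 3.10 with the results listed in Section 2.2. □

### 3.4 Recognizing the two cases

For positive constructors (II) never holds, since all concepts are satisfiable. For finite $F$, condition (I) amounts to finitely many equivalence tests, so the classification is decidable. For one-step $\mathcal{ALC}$-constructors it can be stated as follows.

**Theorem 3.12 (Explicit criterion)** *Let $F$ be a finite set of one-step $\mathcal{ALC}$-constructors without concept parameters. Then (I) and (II) both fail iff all members of $F$ are conjunctive and one of the following holds:*

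1. *all members of $F$ hold in a single one-element interpretation in which all concept names are true, and in which the roles are all empty or all full;*
2. *every satisfiable concept obtained from a member of $F$ by substituting $\top$ and $\bot$ for its arguments holds at an element without successors;*
3. *every member of $F$ is preserved by direct products.*

*In particular, it is decidable which case of Theorem 3.11 applies.*

*Proof.* Assume that all constructors are conjunctive.

"⇐" Under 1, every $\mathcal L$-concept holds in the given interpretation.

Under 2, every satisfiable $\mathcal L$-concept holds at an element that has no successors and satisfies all concept names. To see this inductively for $f(\bar C)$, replace its satisfiable arguments by $\top$ and the others by $\bot$, and use monotonicity. So a satisfiable concept is subsumed by a disjunction of chains only if one chain is empty, and $\mathcal L$ is chain-convex.

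Under 3, monotonicity and induction show that all $\mathcal L$-concepts are preserved by products. A product of models of the concepts $C\sqcap\neg\exists w_i$ satisfies $C$ and none of the $\exists w_i$. Again $\mathcal L$ is chain-convex.

"⇒" Suppose that 1, 2 and (II) all fail. We prove 3. A one-step $\mathcal{ALC}$-concept without concept names depends only on which roles have successors. Since 1 fails, some $f(\bar\top)$ is false when all roles have successors, and some $g(\bar\top)$ is false when none has. After all role names are identified, their conjunction is unsatisfiable. So $\bot$ is expressible and $\mathcal L$ is chain-convex. The failure of 2 then gives a satisfiable $\mathcal L$-concept $G$ that is subsumed by some $\exists P$ and depends only on which roles have successors.

Let $f\in F$. The *profile* of an element records the arguments true there, the roles of $f$ that have successors, and, for each such role, the arguments shared by all its successors. The profile determines the value of $f$. Indeed, in $\mathcal{ALC}$ we may give each leaf of a star a single role name. Permuting the labels of the $P$-leaves preserves $f$. By conjunctivity, so does intersecting all the permuted valuations. The converse follows by monotonicity, and identical leaves can be merged.

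Suppose $f$ holds at $d$ and at $d'$, and let $\mathcal P$ be the set of its roles with successors at both. Put

$$D=f(\bar X)\sqcap\mathop{\sqcap}_{P\text{ in }f}\forall P.Y_P\sqcap\mathop{\sqcap}_{P\in\mathcal P}G_P.$$

Here the $Y_P$ are fresh arguments, and $G_P$ is a copy of $G$ that is subsumed by $\exists P$ and otherwise uses fresh roles.

The profile of $d$ yields a star satisfying $D$. It has one leaf for each role $P$ with successors, labelled by the shared arguments and $Y_P$, and suitable unlabelled leaves for the fresh roles. The same holds for $d'$. Compare these two stars with the star of Lemma 3.9. Because of the names $Y_P$, the roles of $f$ with successors in the latter are exactly those in $\mathcal P$, and its labels are contained in the corresponding labels of both. The profile of $(d,d')$ is the intersection of the two profiles. By monotonicity, $f$ holds at $(d,d')$.

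Finally, conjunctivity and conditions 1 and 2 are checked by evaluation and satisfiability tests. Condition 3 involves finitely many profiles. □

**Corollary 3.13 (Standard constructors)** *Extend $\mathcal{FL}_0$ by any selection from $\bot$, primitive negation, $\exists R.\top$, at-least restrictions, at-most restrictions, role conjunction, $\sqcup$, full complement and $\exists R.C$. Then $\mathrm{Def}(\mathcal L)$ is EXPTIME-complete if the selection contains*

- *one of $\sqcup$, full complement and $\exists R.C$; or*
- *role conjunction, at-most restrictions, and either at-least restrictions or $\exists R.\top$.*

*Otherwise it is PSPACE-complete.*

*Proof.* In the first case (I) holds. In the second, $\exists P\sqcap(\leq0\,P)$ is unsatisfiable, and

$$(\leq2\,P)\sqcap\mathop{\sqcap}_{i=1}^3\exists(P\sqcap Q_i).\top\ \sqcap(\leq0\;Q_1\sqcap Q_2)\sqcap\forall Q_3.\exists S$$

is subsumed by $\exists Q_1S\sqcup\exists Q_2S$ but by neither disjunct. So (II) holds.

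In all other cases the constructors are conjunctive, and we check chain-convexity. Without at-most restrictions, concepts are preserved by products. Without at-least restrictions and $\exists R.\top$, they are preserved by deleting all edges. Without role conjunction, take tree models with one role name per edge, and number the $P$-successors of each element. Keep the part of their product that pairs $i$-th $P$-successors with $i$-th $P$-successors. Successor counts become minima, so concepts are preserved, and every chain from the root occurs in both factors. □

## 4. Undecidability Result

We now show that arbitrary nested constructors behave differently. We build languages in which a game can last only as long as a fixed Turing machine permits.

### 4.1 A language for each machine

Let $M$ be a deterministic machine that runs forever on an initially blank, one-way infinite tape, and let some of its states be *marked*. Let $E$ be the set of $\ell\geq1$ such that the state after $\ell-1$ steps is marked. Put $g(n)=\max(\{0\}\cup(E\cap[1,n]))$.

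A *row* is a nonempty word of cells, each of which records whether it is first and whether it is last. The row $\rho_\ell$ consists of the first $\ell$ tape cells after $\ell-1$ steps, with the state written in the scanned cell. A *bit row* represents a number, least significant bit first. There are three kinds of *transition* from an upper row to a lower row:

1. from $\rho_\ell$ to $\rho_{\ell+1}$;
2. from $\rho_\ell$ to any bit row of length $\ell$, provided $\ell\in E$;
3. from a bit row of value $v>0$ to the bit row of the same length and value $v-1$.

Transitions are described by finitely many *tiles*. A tile has an upper cell, one or two lower cells, a left message unless the upper cell is first, and a right message unless it is last.

For kinds $i=1,2$, the message between adjacent upper cells $s,s'$ is $(i,s,s')$. The messages of a tile agree with its kind and its upper cell. A tile of kind 1 computes the next content of its cell from these messages, and appends a new cell if its upper cell is last. A tile of kind 2 has either bit as its lower cell, and exists only if its upper cell contains no unmarked state. For kind 3, the messages are the carries that arise when 1 is added to the lower row, and there is no tile for an overflow.

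If tiles with matching messages have $\rho_\ell$ or a bit row as their upper row, they form a transition, and every transition arises in this way. The triples form one *channel* of messages and the carries form another.

Let $r$ be the number of messages. A *port* $x$ is an $r$-tuple of role parameters $x_m$, one for each message $m$. Put

$$\mu_m(x)=\exists x_m\sqcap\mathop{\sqcap}_{m'\neq m\text{ in the channel of }m}\forall x_{m'}.\bot.$$

Different messages of one channel exclude each other on the same port, under every instantiation.

Number the possible cells $1,\dots,\sigma$, and take further role parameters $R_1,R_2,c,d,e$. The *token* for cell $s$ with ports $x,y$ is the chain

$$[s,x,y]=\underbrace{c^{s+1}d^{\sigma-s}\,R_1R_2\,x\,y\,c}_{k\text{ letters}}\ (cde)^k,$$

where an absent port is replaced by $c^r$. All tokens have length $4k$. An instantiated token is *proper* if $c,d,e$ are distinct. A proper token determines its cell and all its parameters. Let $\mathit{Go}=\exists w$, where $w$ is the token for the only cell of $\rho_1$. Let

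$$Z=\exists cd\sqcap\forall d.\bot\sqcap\forall e.\bot\sqcap\forall ce.\bot.$$

An instance of $Z$ is satisfiable only if $c,d,e$ are distinct.

The finite set $F_M$ contains $\bot$ and the two *move constructors*

$$\mathit{Go}\to\big(Z\sqcap(\exists R_1\sqcup\exists R_2)\big),\qquad \mathit{Go}\to\big(Z\sqcap\exists R_1\sqcap\exists R_2\big).$$

For each tile with upper cell $s$, lower cell $s'$ and messages $m,m'$, it also contains

$$\big(\mathit{Go}\sqcap\exists[s',x,y]\sqcap\exists x_m\big)\to\Big(Z\sqcap\mu_m(x)\sqcap\mu_{m'}(y)\sqcap\mathop{\sqcap}_{j=1,2}\forall R_j.\exists[s,x,y]\Big).$$

Conjuncts for absent messages are omitted. For two lower cells $s',s''$, the premise has $\exists[s',x,z]\sqcap\exists[s'',z,y]$ in place of $\exists[s',x,y]$, with a further port $z$.

Put $\mathcal L_M=\mathcal{FL}_0(F_M)$. These constructors have no arguments, so Subsection 3.2 applies.

**Lemma 4.1 (Long games)** *Given $\ell\in E$ in unary and a game with at most $\ell-2$ states, one can construct in polynomial time an $\mathcal L_M$-knowledge base with a terminology that is satisfiable iff Builder wins.*

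*Proof.* Take $\ell$ *tracks*, numbered modulo $\ell$, each with $\ell-1$ ports. Take all role names distinct. An element *shows* a row on a track if it has a path for the token of each cell, using the first ports of the track in order. The *$\tau$-display* consists of two rows on each track $j$: the row $\rho_i$ with $i=1+((j-\tau)\bmod\ell)$, and the bit row of length $\ell$ and value $\tau\bmod2^\ell$. One track shows $\rho_1$, so every display implies $\mathit{Go}$.

For $\tau$ modulo $2\ell$, specify a name $K_\tau$ by the conjunction of the following:

- $\forall R_1.K_{\tau+1}\sqcap\forall R_2.K_{\tau+1}$;
- the first move constructor if $\tau$ is even, and the second otherwise;
- on every track, all tiles of kind 3, at each position where their first/last flags fit;
- on a track showing $\rho_i$ with $i\geq2$, the tiles of the transition from $\rho_{i-1}$ to $\rho_i$;
- on the track showing $\rho_1$, the tiles of the transitions from $\rho_\ell$ to bit rows.

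Add $A_q\sqsubseteq\mathop{\sqcap}_{j,\,p\in\delta(q,j)}\forall R_j.A_p$, with the conjunct $\bot$ for accepting $q$. The ABox asserts $K_0(o)$ and $A_{q_0}(o)$, and spells out the $0$-display at $o$ by role assertions.

Suppose an element satisfies $K_\tau$ and has the $\tau$-display, with $\tau<2^\ell-1$. From left to right along each track, every appropriate tile supplies the message needed by the next one. Hence all $R_j$-successors have the $(\tau+1)$-display. By following a model, Builder can therefore avoid acceptance for $2^\ell$ letters. He then wins by Lemma 3.1.

Conversely, take the tree of plays consistent with a winning strategy, with letter $j$ represented by an $R_j$-edge. Interpret $K_\tau$ by level and $A_q$ by reachable states. At level $\tau$, attach separate paths spelling the tokens of the $\tau$-display, the chain $cd$, and the letters $x_m$ for the intended messages and carries. Every move constructor or tile imposed there has a false premise or a true conclusion. This includes the levels at which the counter overflows, where no tile of kind 3 applies to the last bit. So we have a model. □

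### 4.2 Bounding the certificates

The converse bound must hold for all knowledge bases, including those that identify parameters or make tokens overlap.

**Lemma 4.2 (Short branches)** *If an input of $\mathrm{Def}(\mathcal L_M)$ of size $n$ has a certificate, it has one in which all elements lie within distance $n^r+2^{g(n^r+1)}+O(1)$ of the spine. The constant depends only on $M$.*

*Proof.* Let $\mathcal I$ be a certificate, and let $\mathcal J_0$ be its part within distance $4k+1$ of the spine. We extend $\mathcal J_0$ to a forest $\mathcal J$, maintaining an edge-preserving map $\pi$ into $\mathcal I$ that is the identity on $\mathcal J_0$.

An instance of an implication of $F_M$ occurring in the input *fires* at $v$ if it holds at $\pi(v)$ and its premise holds at $v$. Its conclusion then holds at $\pi(v)$. In particular $Z$ holds there, so its tokens are proper.

When an instance fires, attach a fresh $w$-path at $v$ for each conjunct $\exists w$ of its conclusion. For $\exists R_1\sqcup\exists R_2$, use a disjunct true at $\pi(v)$. For a conjunct $\forall R_j.\exists w$, attach a fresh $w$-path at each present or future $R_j$-successor of $v$. Each new edge carries one role name, and $\pi$ maps each new path to a witnessing path in $\mathcal I$. Proceed fairly, and never attach the same chain twice at one element. New elements receive the unprimed names of their images, and all primed names.

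*The limit $\mathcal J$ is a certificate.* An instance of a member of $F_M$ that occurs in the input and is true at $\pi(v)$ is true at $v$: its existential demands have been served, and its conjuncts $\forall w.\bot$ are inherited along $\pi$. Universal quantifications are inherited as well. So $A\to D_A$ holds everywhere, and clearly so does $A\to A'$.

It remains to see that a concept $D'_A$ that is false at a spine element of $\mathcal I$ stays false. For the constructors of $\mathcal{FL}_0$, the witness lies in $\mathcal J_0$. For an implication, the paths witnessing its premise lie in $\mathcal J_0$, and so does any witness against a universal conjunct of its conclusion. Moreover, paths that are absent in $\mathcal I$ are absent in $\mathcal J$, because of $\pi$. So the premise stays true and the conclusion stays false.

*Claim: if a proper token can be read from an element $v$ outside $\mathcal J_0$, it was attached at $v$ by a tile firing at the parent of $v$.* In that case the parent satisfies $\mathit{Go}$ with the same parameters, and the edge into $v$ carries $R_1$ or $R_2$.

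We argue by induction on the construction. Let the last edge of the token belong to a path $\beta$ attached at $u$. If $u$ is $v$ or an ancestor of $v$, then $|\beta|\leq4k$ forces $u=v$, and $\beta$ is the token, as required.

Otherwise $u$ lies strictly below $v$. The path $\beta$ was attached by a firing at $u$ or at its parent, where $\mathit{Go}$ already held. Applying the induction hypothesis repeatedly, all edges from $v$ to $u$ carry one of the two role names $R_1,R_2$ of that firing.

Among the last $3k$ letters of a proper token, any three consecutive letters are distinct. So at most two of these letters lie above $u$, and the token uses at least $3k-2\geq k+1$ edges of $\beta$. Hence $\beta$ is itself a token, and the part used includes its positions $k$ and $k+1$. These carry the same letter, so the last $3k$ letters cannot include both. The part used therefore has length at least $4k$, contradicting $u\neq v$. This proves the claim.

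*The distance bound.* Suppose an instance fires at distance $H$ from $\mathcal J_0$. That element shows $\rho_1$. Now consider any element outside $\mathcal J_0$ that shows a row by proper tokens, with adjacent cells sharing a port. By the claim, each token comes from a tile fired at the parent $v$. All the conclusions hold at $\pi(v)$, and the tiles use the same channel, so adjacent messages match. The tiles thus form a transition, and $v$ shows its lower row, with the existing ports unchanged. Moving upward, we obtain $H$ consecutive transitions starting from $\rho_1$.

In a transition from $\rho_{i+1}$, the message on port $i$ mentions a last cell, while those on the earlier ports do not. Hence port $i$ differs, as a tuple, from all earlier ports. There are at most $n^r$ tuples, so a transition from $\rho_\ell$ can occur only if $\ell\leq n^r+1$. If bit rows are reached, their length $\ell$ belongs to $E$, and at most $2^\ell-1$ further transitions follow. Thus $H\leq n^r+2^{g(n^r+1)}$. Every new element lies within distance $4k+1$ of a firing, which completes the proof. □

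**Theorem 4.3 (Limits of classification)** *Assume PSPACE ≠ EXPTIME.*

1. *It is undecidable, given a finite set $F$ of $\mathcal{ALC}$-constructors, whether definitions simulate inclusions in $\mathcal{FL}_0(F)$.*
2. *For some finite set $F$ of $\mathcal{ALC}$-constructors, $\mathrm{Def}(\mathcal{FL}_0(F))$ is neither in PSPACE nor EXPTIME-hard.*

*Proof.* 1. Let $M$ simulate a given machine in unmarked states, and loop in a marked state once that machine halts. If it halts, $E$ is cofinite, and $\mathrm{Def}(\mathcal L_M)$ is EXPTIME-hard by Lemma 4.1. Otherwise $E$ is empty, and $\mathrm{Def}(\mathcal L_M)$ is in PSPACE by Lemmas 3.4, 3.6 and 4.2.

2. We use delayed diagonalization (Ladner, 1975). Encode games so that $z$ has at most $|z|$ states. List the clocked polynomial-space machines as $M_1,M_2,\dots$, each occurring infinitely often. By Lemma 3.1 and the assumption, each $M_i$ answers the question whether Builder wins incorrectly on infinitely many inputs.

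The machine $M$ runs two stages for each $i$, one in marked states and one in unmarked states. At the start of a stage it computes $t=2^{2^s}$, where $s$ is the number of tape cells used so far. Since $M$ never repeats a configuration, $t$ bounds the time elapsed before the stage, with finitely many exceptions. It then searches for an input $z$ with $|z|\geq2^t$ on which $M_i$ errs, and waits at least $2^{|z|}$ more steps. For almost all stages, the interval $[t+2,2^{|z|}]$ is therefore contained in $E$ if the stage is marked, and disjoint from $E$ otherwise.

Suppose $\mathrm{Def}(\mathcal L_M)$ is in PSPACE. Then Lemma 4.1 gives a polynomial-space machine that is correct whenever $|z|+2\in E$. It is thus correct on the inputs found in almost all marked stages. But it equals $M_i$ for infinitely many $i$, a contradiction.

Suppose instead that games reduce to $\mathrm{Def}(\mathcal L_M)$, with $z$ mapped to an input of polynomial size $n$. Apply the reduction, and then Lemma 3.6 with $h=n^r+2|z|+c_0$ for a sufficiently large constant $c_0$. This takes polynomial space. For the inputs found in almost all unmarked stages we have $n^r+1\leq2^{|z|}$, and hence $2^{g(n^r+1)}\leq2^{t+1}\leq2|z|$. By Lemma 4.2 the machine is correct on those inputs, which is again a contradiction. □

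## 5. Relation to previous work

### 5.1 Terminological Cycles

Nebel (1991) and Baader (1996) analyzed cycles in $\mathcal{FL}_0$ by means of automata, and Kazakov and de Nivelle (2003) proved PSPACE-hardness under descriptive semantics. Küsters (1998) extended the automata method and the PSPACE bound to $\mathcal{ALN}$. The possibly infinite path in Lemma 3.4 is the counterpart of the infinite words in those characterizations. Our lemma shows that conjunctivity alone accounts for it.

Calvanese (1996) classified cyclic schemata of specifications for a family of standard languages, and Buchheit, Donini, Nutt and Schaerf (1998) studied such schemata combined with views. Haase and Lutz (2008) treated cyclic TBoxes in extensions of $\mathcal{EL}$. Several entries of Corollary 3.13 are known from this literature, or follow readily from it. The contribution here is the general criterion, its completeness for two infinite classes of constructors, and the proof that no effective criterion covers all constructors unless PSPACE = EXPTIME.

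### 5.2 Classification Techniques

Obtaining hardness from a hidden disjunction is an established method (Baader et al., 2005). Gorín and Schröder (2014) relate convexity to least one-step models and derive sufficient conditions for tractability. Lemma 3.9 follows that idea, but starts from convexity for role chains only.

Theorem 3.12 is reminiscent of the 0-valid, 1-valid and Horn cases of Schaefer (1978). Meier and Schneider (2013) classify satisfiability with general TBoxes according to the Boolean operators and quantifiers allowed. Languages generated by arbitrary modal formulas go back to Kuznetsov and Raţă; see the survey by Bezhanishvili, ten Cate, Ganguly and Meier (2026). Lutz and Wolter (2017) prove dichotomy and non-dichotomy results for a different problem, the data complexity of a fixed TBox.

## 6. Discussion

The simulation of Buchheit et al. (1993) uses disjunction and complement, but neither is needed. Any definable failure of distributivity suffices, and so does a choice between role paths together with a contradiction. The two features that distinguish $\mathcal{ALCNR}$ from $\mathcal{ALC}$ illustrate the second route. Let $\mathcal{AL}$ be $\mathcal{FL}_0$ with $\bot$, primitive negation and $\exists R.\top$. Adding number restrictions or role conjunction to it keeps cyclic definitions in PSPACE. Adding both makes them as hard as general inclusions.

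Some questions remain. The dichotomy covers all one-step constructors, but for these we have proved its criterion decidable only in the setting of Theorem 3.12. The depth of the constructors in Section 4 depends on the machine, and we do not know the least depth at which the dichotomy fails. Finally, our upper bounds concern descriptive semantics and forward roles. Fixpoint semantics and inverse roles need a separate analysis.
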